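\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newtheorem{lem}[prp]{Lemma}
\newtheorem{cor}[prp]{Corollary}
\newenvironment{pf}{\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcommand{\realR}{\mathbb{R}}
\newcommand{\averageE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Minimax dual control with a single input --- The price of learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explicit deterministic dual controller is derived for $x_+=Ax+Bu+w$, where $A$ is known and $B$ is an unknown vector with upper and lower norm bounds. All candidate vectors are assumed to satisfy the $H_\infty$ Riccati inequality at level $\gamma$ with storage function $|x|^2$ and state weight $S$. Let $\|A\|>1$ and let $\gamma$ exceed a threshold that depends only on $\|A\|$ and the norm bounds. Then the controller has gain $\gamma$, so that learning is free, if either $\gamma^2\ge\frac54\|S^{-1}\|$ or $\gamma^2-1$ is at least the state dimension. Without these two conditions, the squared gain is at most $\gamma^2+\|A\|^2+o(1)$ as $\gamma\to\infty$. In the worst case over all dimensions, no controller does better against disturbances that can react to the input, even with randomization.
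\end{abstract}

\section{Introduction}

A dual controller, in the sense of Feldbaum \cite{feldbaum}, uses its input both to regulate a plant and to find out how the plant responds. Surveys are given in \cite{wittenmark,mesbah}. Worst-case formulations were studied in \cite{cusumano,didinsky,vinnicombe,megretski}. More recent work gives gain bounds for finite model sets \cite{rantzer21}, for fully actuated systems \cite{chen,rantzer25acc} and for an unknown input sign \cite{rantzer25cones}, as well as an exact minimax value for a scalar plant with an unknown pole \cite{ho}.

The closest result is due to Rantzer \cite[Theorem~2]{rantzer26}. It concerns a known matrix $A$ and a set of input vectors, bounded by a parameter $\beta$, that share the storage function $|x|^2$ at level $\gamma$. It states that a randomized controller has gain $\gamma$ for the cost $|x|_S^2+Ru^2$ if
\begin{align}
\gamma^2\ge\Big(1+\frac{4\|A\|^2}{1-\gamma^{-2}}\Big)\max\{1+R+\beta^2,\|S^{-1}\|\}.
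\label{eqn:old}
\end{align}

We improve this theorem in three ways, each with a deterministic controller and a bound that holds on every trajectory. First, for the same model set, the product in \eqref{eqn:old} is replaced by an absolute constant times $\max\{\|A\|^2,\|S^{-1}\|\}$, with no dependence on $R$ or $\beta$. Second, for $\|A\|>1$ and large $\gamma$, the model set is enlarged and the factor in front of $\|S^{-1}\|$ is reduced to $1+\eps$, where the factor $1$ would be false. The condition on $S$ disappears altogether if $\gamma^2-1$ is at least the state dimension. Third, when neither $S$ nor the dimension is restricted, the worst-case increase of the squared gain is shown to tend to exactly $\|A\|^2$ as $\gamma\to\infty$, for fixed $\beta$ and $\|A\|>1$. Our absolute constants are large, so \eqref{eqn:old} can still be the milder condition for moderate parameter values.

The improvement comes from probing before any control action is needed. Controllers that wait until then are shown to require the product in \eqref{eqn:old}. The known $A$, the single input and the common storage function are assumed throughout.

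\section{Notation and Preliminaries}
\label{sec:notation}

We write $|x|_T^2=x^\top Tx$, $\|A\|$ for the spectral norm, $\preceq$ for the semi-definite order and $(a)_+=\max\{a,0\}$. We put $\sgn 0=1$. Consider
\begin{align*}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad B\in\mathcal B\subset\realR^n,
\end{align*}
with weights $S\succeq0$ and $R\ge0$. A causal controller \emph{has gain $\bar\gamma$} if
\begin{align*}
\sum_{t=0}^N\big(|x_t|_S^2+Ru_t^2\big)\le\bar\gamma^2\sum_{t=0}^N|w_t|^2
\end{align*}
for all $N$, all $w$ and all $B\in\mathcal B$. For a randomized controller, expectations are taken on both sides and $w_t$ may depend on $u_0,\dots,u_t$, as in the Bellman inequality of \cite{rantzer26}. Following \cite{rantzer21}, data are stored in
\[
Z_t=\sum_{k=0}^{t-1}(x_k,u_k,x_{k+1})(x_k,u_k,x_{k+1})^\top,
\]
with blocks indexed by $x,u,v$. The function $z_B(Z)=\gamma^2\operatorname{trace}([A\;B\;{-I}]Z[A\;B\;{-I}]^\top)$ satisfies $z_B(Z_t)=\gamma^2\sum_{k<t}|w_k|^2$ for the true $B$.

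Fix $\gamma>1$ and $\beta\ge1$. Put $g=(1-\gamma^{-2})^{-1}$ and $\omega=\gamma^2-1$, so that $g\omega=\gamma^2$, and let
\[
q_B(x,u)=|x|_S^2+Ru^2+g|Ax+Bu|^2-|x|^2 .
\]
The standing assumption is that $\mathcal B$ is non-empty and that every $B\in\mathcal B$ satisfies
\begin{align}
1\le|B|^2\le\beta,\qquad \min_uq_B(x,u)\le0\quad\text{for all }x.
\label{eqn:Ric}
\end{align}
The model set of \cite{rantzer26}, denoted here by $\mathcal B_\beta$, consists of all $B$ that satisfy \eqref{eqn:Ric} with the larger form $q_B+g(\beta-|B|^2)u^2$ in place of $q_B$. (The norm bound is read as in Lemma~4 of that paper.) The usual completion of squares \cite{basar} gives, for $v=Ax+Bu+w$,
\begin{align}
|x|_S^2+Ru^2+|v|^2-|x|^2-\gamma^2|w|^2=q_B(x,u)-\omega|d|^2,\qquad d:=v-g(Ax+Bu).
\label{eqn:squares}
\end{align}
Thus gain $\gamma$ is achievable when $B$ is known.

Let $\lambda$ be the largest eigenvalue of $M=gA^\top A+S-I$. Since \eqref{eqn:Ric} forces $S\preceq I$,
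\begin{align}
g\|A\|^2-1\le\lambda\le g\|A\|^2 .
\label{eqn:lambda}
\end{align}
If $\lambda\le0$, then $u\equiv0$ has gain $\gamma$ by \eqref{eqn:squares}. For $\lambda>0$, take a corresponding unit eigenvector $\xi$ and define
\[
\ell=\sqrt\lambda\,\xi,\qquad f=gA\xi/\sqrt\lambda,\qquad b=f^\top B .
\]
The next lemma shows that the number $b$ is all that must be learned.

\begin{lem}\label{lem:scalar}
If $\lambda>0$ and $B\in\mathcal B$, then $q_B(x,u)\le(\ell^\top x+bu)^2$ for all $x,u$. In particular, $b^2\ge R+g|B|^2$.
\end{lem}

\begin{pf}
The minimizer in \eqref{eqn:Ric} is linear in $x$, so $q_B\le0$ on a hyperplane of $\realR^{n+1}$. Hence $q_B$ is not positive definite on any two-dimensional subspace. As $q_B(\xi,0)=\lambda>0$, the Gram determinant of $(\xi,0)$ and $(x,u)$ with respect to $q_B$ is non-positive. That is,
\[
\lambda q_B(x,u)\le(\xi^\top Mx+gB^\top A\xi u)^2=\lambda(\ell^\top x+bu)^2 .
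\]
The last claim is the case $x=0$.
\end{pf}

Let $\underline b$ and $\bar b$ be the infimum and supremum of $|b|$ over $\mathcal B$, and put $\kappa=\bar b^2/\underline b^2$. By \eqref{eqn:lambda}, $\bar b^2\le g\beta(1+1/\lambda)$. Therefore
\begin{align}
\kappa\le\beta(1+1/\lambda)\ \text{ in general},\qquad \kappa\le1+1/\lambda\ \text{ for }\mathcal B_\beta .
\label{eqn:kappa}
\end{align}
The second bound uses Lemma~\ref{lem:scalar} with $R+g(\beta-|B|^2)$ in place of $R$.

The need for probing will be measured by a matrix $T$. Call $(T,\vartheta,\Lambda)$ \emph{admissible} if $0\preceq T\preceq I$, $\vartheta\ge1$ and, for all $x,u$ and $B\in\mathcal B$,
\begin{align}
(\ell^\top x)^2\le\Lambda|x|_T^2,\qquad
g|Ax+Bu|_T^2\le\vartheta^{-1}|x|_T^2+2(\ell^\top x)^2+2b^2u^2 .
\label{eqn:adm}
\end{align}
By Lemma~\ref{lem:scalar}, $(I,\vartheta,\lambda)$ is admissible whenever $\vartheta\ge1$ and $I-S\preceq\vartheta^{-1}I$. For general $S$ we have the following lemma, which is proved in the Appendix.

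\begin{lem}\label{lem:T}
Let $\lambda>0$. For every $\vartheta\ge1$ there is an admissible triple with $1+\Lambda=\vartheta^n(1+\lambda)$.
\end{lem}

Given an admissible triple and $\eps\in(0,1/4]$, define the constants
\begin{align*}
\Gamma&=\omega\lambda/\|A\|^2, & \Gamma_1&=(1-3\eps)\Gamma, & h&=2/(\eps\Gamma), & \nu&=(1+\Lambda)h,\\
\tau&=(1+3\eps)\Lambda, & \tau'&=\tau/(1-\nu), & \varphi&=\sqrt{2h\nu\tau'}/\underline b, & K&=2+2\kappa/\eps^2 .
\end{align*}
(The hypotheses below ensure $\nu<1$.) Define also the following functions of $Z\succeq0$:
\[
\sigma=Z_{uu},\qquad Y=f^\top(Z_{vu}/g-AZ_{xu}),\qquad \hat b=Y/\sigma,\qquad P=\sigma\hat b^2,\qquad D=\sigma(b-\hat b)^2 .
\]
If $\sigma=0$, then $Y=0$ and we set $\hat b=0$. Here $\hat b$ is a least squares estimate of $b$, and $P$ measures the evidence collected so far. The error $D$ appears only in the analysis.

\section{Main results}

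\begin{thm}\label{thm:main}
Assume \eqref{eqn:Ric} and $\lambda>0$. Let $\eps\in(0,1/4]$ and
\[
L=16\,\eps^{-3}\kappa\,(1+1/\lambda)\|A\|^2 .
\]
In each of the following cases, a deterministic law $u_t=\mu(x_t,Z_t)$ has the stated gain.
\begin{itemize}
\item[(a)] If $S\succ0$ and $\gamma^2\ge\max\{1+L,(1+\eps)\|S^{-1}\|\}$, the gain is $\gamma$.
\item[(b)] If $\gamma^2\ge1+Lg^{(1+\eps)n}$, the gain is $\gamma$.
\item[(c)] If $\gamma^2\ge1+L$, the gain is $\sqrt{\gamma^2+(1+50\eps)\|A\|^2}$.
\end{itemize}
The law is
\begin{align}
\mu(x,Z)&=\sgn(u^0)\max\Big\{|u^0|,\ \eps|\ell^\top x|/\bar b,\ \varphi|x|_T\,\mathbf 1\big[\Gamma_1P<\tau'|x|_T^2\big]\Big\},
\label{eqn:law}\\
u^0&=-\frac{Y\,\ell^\top x}{\max\{P,\ \tau|x|_T^2/\Gamma_1\}}\qquad(u^0=0\text{ if }Y=0).\notag
\end{align}
The admissible triple is $(I,g^{1+\eps},\lambda)$ in (a), that of Lemma~\ref{lem:T} with $\vartheta=g^{1+\eps}$ in (b), and $(I,1,\lambda)$ in (c).
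\end{thm}

Since $g^{(1+\eps)\omega}\le\exp(5/4)<4$, case (b) applies whenever $\gamma^2\ge1+\max\{n,4L\}$. If $\|A\|>1$, then \eqref{eqn:lambda} and \eqref{eqn:kappa} bound $L$ in terms of $\|A\|$, $\beta$ and $\eps$ alone. In (a) and (b), the controller is exactly minimax optimal whenever $\gamma$ is the optimal gain for some known $B\in\mathcal B$.

For large $P$, the term $u^0$ is the certainty equivalence input $-\ell^\top x/\hat b$. For small $P$ it is scaled down, as in cautious control \cite{wittenmark}. A step is called \emph{probing} if the third entry of the maximum in \eqref{eqn:law} strictly exceeds the other two.

\begin{cor}\label{cor:max}
For the model set $\mathcal B_\beta$ of \cite{rantzer26}, if non-empty, and $S\succ0$, a deterministic law $\mu(x,Z)$ has gain $\gamma$ whenever
\[
\gamma^2\ge\max\{14\|S^{-1}\|,\ 1+4096\|A\|^2\}.
\]
\end{cor}

Theorem~\ref{thm:main} rests on a Bellman inequality with two extra terms: a charge for probing, and a reserve from which the charges will be paid.

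\begin{thm}[Bellman inequality with a probing charge]\label{thm:Bellman}
Assume \eqref{eqn:Ric} and $\lambda>0$. Let $(T,\vartheta,\Lambda)$ be admissible, let $\eps\in(0,1/4]$ and suppose that
\begin{align}
\Gamma\ge16\,\eps^{-3}\kappa(1+\Lambda).
\label{eqn:H}
\end{align}
Define
\[
V_B(x,Z)=|x|^2-z_B(Z)+\Gamma_1D+\big(\tau|x|_T^2-\Gamma_1P\big)_+ .
\]
Then, for all $B\in\mathcal B$, $x,v\in\realR^n$ and $Z\succeq0$, the input $u=\mu(x,Z)$ satisfies
\begin{align}
|x|_S^2+Ru^2+V_B\big(v,Z+(x,u,v)(x,u,v)^\top\big)\le V_B(x,Z)-\eps\omega|d|^2+C .
\label{eqn:Bellman}
\end{align}
Here $d$ is given by \eqref{eqn:squares}, while $C=(1+\eps)b^2u^2$ in a probing step and $C=0$ otherwise.
\end{thm}

\begin{pf}
By \eqref{eqn:lambda}, $\Gamma\le\gamma^2$. Together with \eqref{eqn:H} and $\eps\le1/4$, this gives
\begin{align}
h\le\nu\le\frac{\eps^2}{8\kappa},\qquad \Gamma_1\ge\eps\Gamma,\qquad K\le\frac{17\kappa}{8\eps^2},\qquad
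\frac{1+\tau/\eps}{\gamma^2}\le\nu,\qquad (1+\tau')K\le\frac1{2h}.
\label{eqn:const}
\end{align}
The last bound uses $1+\tau'\le1.8(1+\Lambda)$.

Put $a=\ell^\top x$ and $\psi=(\tau|x|_T^2-\Gamma_1P)_+$, and mark updated quantities by a superscript $+$. The new measurement is
\[
y=f^\top(v/g-Ax)=bu+e,\qquad e=f^\top d/g .
\]
Thus $\sigma^+=\sigma+u^2$ and $Y^+=Y+uy$. Since $|f|^2\le g^2\|A\|^2/\lambda$,
\begin{align}
\Gamma e^2\le\omega|d|^2 .
\label{eqn:noise}
\end{align}
For $\sigma>0$, expansion gives the standard least squares identity
\begin{align}
D+e^2-D^+=\frac{\sigma}{\sigma+u^2}\big((b-\hat b)u+e\big)^2 .
\label{eqn:LS}
\end{align}
The left side is non-negative also for $\sigma=0$. By \eqref{eqn:squares} and Lemma~\ref{lem:scalar}, it suffices to prove
\begin{align}
(a+bu)^2+\Gamma_1D^++\psi^+\le\Gamma_1D+\psi+(1-\eps)\omega|d|^2+C .
\label{eqn:goal}
\end{align}

\medskip
\noindent\textbf{Case 1 (Enough evidence after the step):} $\psi^+=0$.
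\smallskip

\noindent
Let $G=\Gamma_1(D+e^2-D^+)+\eps\Gamma e^2\ge0$. In view of \eqref{eqn:noise}, it is enough to show
\begin{align}
(a+bu)^2\le\psi+G+C .
\label{eqn:case1}
\end{align}
Put $\zeta=a^2/(\tau|x|_T^2)$, with $\zeta=0$ if $a=0$. By \eqref{eqn:adm}, $\zeta\le1/(1+3\eps)$. We first claim that
\begin{align}
(a+bu^0)^2\le(\zeta+h)(\psi+G).
\label{eqn:cautious}
\end{align}
If $a=0$ or $Y=0$, then $u^0=0$ and $a^2=\zeta\psi$, so the claim holds. Otherwise let $\theta=P/\max\{P,\tau|x|_T^2/\Gamma_1\}\in(0,1]$. Then
\[
\hat bu^0=-\theta a,\qquad \psi=(1-\theta)\tau|x|_T^2,\qquad \frac{(u^0)^2}{\Gamma_1\sigma}\le\theta\zeta .
\]
The Cauchy--Schwarz inequality and \eqref{eqn:LS} give
\[
(b-\hat b)^2u^2\le\Big(\frac{1+u^2/\sigma}{\Gamma_1}+\frac1{\eps\Gamma}\Big)G\le\Big(h+\frac{u^2}{\Gamma_1\sigma}\Big)G .
\]
Multiplying by $(u^0/u)^2\le1$, we get $(b-\hat b)^2(u^0)^2\le(h+\theta\zeta)G$. Hence
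\[
|a+bu^0|\le(1-\theta)|a|+|(b-\hat b)u^0|\le\sqrt{(1-\theta)\zeta}\,\sqrt\psi+\sqrt{h+\theta\zeta}\,\sqrt G ,
\]
and \eqref{eqn:cautious} follows by Cauchy--Schwarz.

Note that $u^0$ lies between $0$ and $u$. Suppose that the step is not probing. Then either $u=u^0$ or $|bu|\le\eps|a|$. In the latter case, $abu\le0$ implies $|a+bu|\le|a+bu^0|$, while $abu>0$ implies $|a+bu|\le(1+\eps)|a|\le(1+\eps)|a+bu^0|$. So \eqref{eqn:case1} follows from \eqref{eqn:cautious} and
\[
(1+\eps)^2\Big(\frac1{1+3\eps}+\frac{\eps^2}8\Big)\le1 .
\]

In a probing step, $\eps|a|/\bar b\le\varphi|x|_T$, so $\zeta\le2\kappa h\nu/(\eps^2(1-\nu))\le h$. Therefore
\[
(a+bu)^2\le\big(|a+bu^0|+|bu|\big)^2\le2h(1+1/\eps)(\psi+G)+(1+\eps)b^2u^2 .
\]
This proves \eqref{eqn:case1}, because $2h(1+1/\eps)\le1$.

\medskip
\noindent\textbf{Case 2 (Too little evidence after the step):} $\psi^+=\tau|v|_T^2-\Gamma_1P^+$.
\smallskip

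\noindent
The second entry in \eqref{eqn:law} ensures that, in every step,
\begin{align}
(a+bu)^2\le2a^2+2b^2u^2\le Kb^2u^2 .
\label{eqn:floor}
\end{align}
Since $D-P=b^2\sigma-2bY$, we have $D^+-P^+=D-P+e^2-y^2$. Moreover, $b^2u^2\le2(y^2+e^2)\le h(\Gamma_1y^2+\eps\Gamma e^2)$. With \eqref{eqn:noise}, this gives
\begin{align}
\Gamma_1(D^+-P^+)\le\Gamma_1(D-P)-b^2u^2/h+(1-2\eps)\omega|d|^2 .
\label{eqn:evidence}
\end{align}
Next, $|v|_T\le g|Ax+Bu|_T+|d|$, and $\tau<\eps\omega$ by \eqref{eqn:const}. Hence
\begin{align}
\tau|v|_T^2\le\frac{\tau g^2|Ax+Bu|_T^2}{1-\tau/(\eps\omega)}+\eps\omega|d|^2
\le\tau'\big(|x|_T^2+Kb^2u^2\big)+\eps\omega|d|^2 .
\label{eqn:growth}
\end{align}
The second step uses \eqref{eqn:adm}, \eqref{eqn:floor} and $(1-\tau/(\eps\omega))/g=1-(1+\tau/\eps)/\gamma^2\ge1-\nu$. Adding \eqref{eqn:floor}--\eqref{eqn:growth} and using \eqref{eqn:const}, we bound the left side of \eqref{eqn:goal} by
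\[
\Gamma_1D+\Big[\tau'|x|_T^2-\Gamma_1P-\frac{b^2u^2}{2h}\Big]+(1-\eps)\omega|d|^2 .
\]
If $\Gamma_1P\ge\tau'|x|_T^2$, the bracket is non-positive. If not, the third entry in \eqref{eqn:law} gives $b^2u^2/(2h)\ge\nu\tau'|x|_T^2=(\tau'-\tau)|x|_T^2$. In both situations the bracket is at most $\psi$, which proves \eqref{eqn:goal}.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}.}
The three triples are admissible. For (a), this follows from Bernoulli's inequality $1-(1+\eps)\gamma^{-2}\le g^{-(1+\eps)}$. In each case, the condition involving $L$ is equivalent to \eqref{eqn:H}. Fix $N$, $B$ and $w$, and let
\[
H_t=|x_t|^2+\sum_{j<t}\big(|x_j|_S^2+Ru_j^2\big),\qquad E_t=\sum_{j<t}|w_j|^2,\qquad \Omega=\omega\sum_{t\le N}|d_t|^2 .
\]
Let $k\le N$ be the last probing time and put $\Xi=(1+\eps)b^2\sum_{t\le k}u_t^2$. If there is no such time, put $\Xi=0$. Since $V_B(0,0)=0$ and $V_B\ge|x|^2-z_B$, summation of \eqref{eqn:Bellman} gives
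\begin{align}
H_{N+1}\le\gamma^2E_{N+1}-\eps\Omega+\Xi .
\label{eqn:sum}
\end{align}

It remains to bound $\Xi$ when $k$ exists. We have $b^2\sigma_k\le(1+\eps)P_k+(1+1/\eps)D_k$. Since step $k$ is probing,
\[
P_k\le\frac{\tau'}{\Gamma_1}|x_k|_T^2,\qquad b^2u_k^2\le2\kappa h\nu\tau'|x_k|_T^2\le\frac{\eps\tau'}{2\Gamma_1}|x_k|_T^2 .
\]
Also, $D_k\le\sum_{t<k}e_t^2\le\Omega/\Gamma$ by \eqref{eqn:noise} and \eqref{eqn:LS}. Therefore
\begin{align}
\Xi\le\eta|x_k|_T^2+h\Omega,\qquad \eta:=(1+\eps)(1+3\eps/2)\,\tau'/\Gamma_1 .
\label{eqn:Xi}
\end{align}
Furthermore,
\[
\frac{\eta\Gamma}{\Lambda}\le\frac{(1+\eps)(1+3\eps/2)(1+3\eps)}{(1-\eps^2/8)(1-3\eps)}\le1+45\eps .
\]
Indeed, the middle expression is a power series with non-negative coefficients, hence convex, and the inequality holds at $\eps=0$ and $\eps=1/4$. By \eqref{eqn:H}, it follows that $\eta\le0.8\,\eps^3/\kappa$. Note also that $\gamma^{-2}\le\Gamma^{-1}\le\eps^3/16$.

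In case (c), $|x_k|_T^2\le H_k$, so \eqref{eqn:sum} and \eqref{eqn:Xi} give $H_{N+1}\le\gamma^2E_{N+1}+\eta\max_{t\le N}H_t$. By induction on $N$, we get $H_{N+1}\le\gamma^2E_{N+1}/(1-\eta)$. Here $\Lambda/\Gamma=\|A\|^2/\omega$, so
\[
\frac{\gamma^2}{1-\eta}-\gamma^2\le\frac{g(1+45\eps)}{1-\eta}\|A\|^2\le\frac{1+45\eps}{1-\eps^3}\|A\|^2\le(1+50\eps)\|A\|^2 .
\]

In cases (a) and (b), $\vartheta=g^{1+\eps}\le1.01$ and $1-g/\vartheta\ge\eps\gamma^{-2}$. By \eqref{eqn:adm} and \eqref{eqn:floor},
\[
|x_{t+1}|_T^2\le\vartheta g|Ax_t+Bu_t|_T^2+\frac{|d_t|^2}{1-g/\vartheta}
\le|x_t|_T^2+\vartheta Kb^2u_t^2+\frac{\gamma^2}\eps|d_t|^2 .
\]
Summation over $t<k$ gives $|x_k|_T^2\le\vartheta K\Xi+g\Omega/\eps$. Insert this in \eqref{eqn:Xi} and use $\eta\vartheta K\le1/2$ to obtain
\[
\Xi\le2(h+\eta g/\eps)\Omega\le2\eps^2\Omega\le\eps\Omega .
\]
Now \eqref{eqn:sum} shows that $H_{N+1}\le\gamma^2E_{N+1}$.
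\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:max}.}
For $\lambda\le0$, use $u\equiv0$. For $\lambda\ge1$, apply Theorem~\ref{thm:main}(a) with $\eps=1/4$, where $\kappa\le2$ and $L\le4096\|A\|^2$. For $0<\lambda<1$, we have $g\|A\|^2\le2$, and Lemma~\ref{lem:passive} in the Appendix applies with $p\le6$.
\end{pf*}

\section{Examples}

The first example shows exact optimality. Let $R=0$ and
\[
A=\begin{bmatrix}2&1\\0&1-\gamma^{-2}\end{bmatrix},\qquad S=\begin{bmatrix}1&0\\0&\gamma^{-2}\end{bmatrix},\qquad
\mathcal B=\{(b_1,0):1\le b_1^2\le\beta\}.
\]
Then $q_B=g([2\;\;1]x+b_1u)^2$, $\lambda=5g$, $\kappa=\beta$ and $\|A\|^2\le6$. Theorem~\ref{thm:main}(b) with $\eps=1/4$ gives gain $\gamma$ for $\gamma^2\ge7400\beta$. No smaller gain is possible, since the second state is unaffected by $u$ and has weighted static gain $\gamma$. Condition \eqref{eqn:old} always fails here, because $\|S^{-1}\|=\gamma^2$.

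The second example provides lower bounds. It is a delay line that ends in an amplifier. Let $\alpha\ge1$, $s\in[0,1]$, $n\ge3$ and $\rho=\sqrt{(1-s)/g}$. With unit vectors $\mathbf e_j$, define
\begin{align}
\begin{gathered}
A\mathbf e_j=\rho\,\mathbf e_{j+1}\ \ (j\le n-2),\qquad A\mathbf e_{n-1}=\alpha\mathbf e_n,\qquad A\mathbf e_n=0,\\
S=\operatorname{diag}(s,\dots,s,1,1),\qquad R=0,\qquad \mathcal B=\{\pm\mathbf e_n\}.
\end{gathered}
\label{eqn:line}
\end{align}
Then $q_B=g(\alpha\,\mathbf e_{n-1}^\top x\pm u)^2$, $\|A\|=\alpha$ and $\kappa=1$. Moreover, $\mathcal B=\mathcal B_\beta$ with $\beta=1$.

\begin{prp}\label{prp:lower}
Suppose that a causal, possibly randomized, controller has gain $\bar\gamma\ge\gamma$ for \eqref{eqn:line}. Then $\bar\gamma^2\ge1+\alpha^2$, and the following hold.
\begin{itemize}
\item[(a)] If $s=\gamma^{-2}$ and $\bar\gamma=\gamma$, then $n-1\le4\gamma^4/(3\alpha^2)$.
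\item[(b)] If $s=0$ and $\bar\gamma=\gamma$, then $\gamma^2\ge\frac34\alpha^2(g^{n-1}-1)$.
\item[(c)] If $s=0$, then $\displaystyle\bar\gamma^2\ge(1-g^{1-n})\Big(\gamma^2+\alpha^2\,\frac{\gamma^2-1/4}{\gamma^2+\alpha^2}\Big)$.
\item[(d)] Let $s>\gamma^{-2}$. If, for every $n$, gain $\gamma$ is achieved by a controller that sets $u_t=0$ whenever $x_t^\top Mx_t\le0$, then $\gamma^2\ge(1+\alpha^2)\|S^{-1}\|$.
\end{itemize}
\end{prp}

\begin{pf}
The disturbance $w\equiv0$ forces $u_0=0$. Taking the single pulse $w_0=\mathbf e_{n-1}$ and averaging over the two signs of $B$ then gives $\bar\gamma^2\ge1+\alpha^2$.

Let $k=n-1$ and choose numbers $\xi_0=0,\xi_1,\dots,\xi_k=1$. Put $E=\sum_{t<k}(\xi_{t+1}-\rho\xi_t)^2$ and $\Pi=s\sum_{t<k}\xi_t^2$. Completion of squares gives
\[
\gamma^2E=1+\Pi+\Delta,\qquad \Delta=\omega\sum_{t<k}(\xi_{t+1}-g\rho\xi_t)^2 .
\]
Choose the $\xi_t$ to minimize $\Delta$. Then $\Delta=\omega/\sum_{j=0}^{k-1}(g(1-s))^j$.

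Consider two scenarios, both with $w_t=0$ for $t\ge k$. For $t<k$, let
\begin{align*}
B&=\mathbf e_n, & w_t&=(\xi_{t+1}-\rho\xi_t)\mathbf e_{t+1},\\
\text{or}\quad B&=-\mathbf e_n, & w_t&=(\xi_{t+1}-\rho\xi_t)\mathbf e_{t+1}+2u_t\mathbf e_n .
\end{align*}
Both give $x_t=\xi_t\mathbf e_t+u_{t-1}\mathbf e_n$ for $1\le t\le k$, so $(u_0,\dots,u_k)$ has the same distribution in both. Furthermore, $x_{k+1}=(\alpha\pm u_k)\mathbf e_n$. With $U=\averageE\sum_{t<k}u_t^2$, the gain bound implies
\[
1+\Pi+U+\averageE(\alpha+u_k)^2\le\bar\gamma^2E,\qquad
1+\Pi+U+\averageE(\alpha-u_k)^2\le\bar\gamma^2(E+4U).
\]
The first inequality shows that $U$ is finite. Add the two with weights $1-\theta$ and $\theta$, and use $(1-\theta)(\alpha+u)^2+\theta(\alpha-u)^2\ge4\theta(1-\theta)\alpha^2$. For $\theta=1/(4\bar\gamma^2)$, the terms with $U$ cancel and
\[
\bar\gamma^2E\ge1+\Pi+\frac{\alpha^2}{\bar\gamma^2}\Big(1-\frac1{4\bar\gamma^2}\Big).
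\]
For $\bar\gamma=\gamma$, this gives $\Delta\ge3\alpha^2/(4\gamma^2)$. Statements (a) and (b) follow, since $\Delta=\omega/k$ and $\Delta=1/(g^k-1)$, respectively. For (c), we may assume $\bar\gamma^2\le\gamma^2+\alpha^2$, and then insert $\Pi=0$ and $\gamma^2E=1/(1-g^{-k})$. In (d) we have $U=0$, so $\theta=1/2$ gives $\Delta\ge\alpha^2$, while $\Delta\to\gamma^2s-1$ as $n\to\infty$.
\end{pf}

Parts (a) and (b) show that the factor $1+\eps$ in Theorem~\ref{thm:main}(a) cannot be replaced by $1$, and that the exponent in Theorem~\ref{thm:main}(b) cannot be replaced by $cn$ with $c<1$. Part (d) covers the law of \cite{rantzer26}, which gives $u=0$ in \eqref{eqn:line} whenever $\mathbf e_{n-1}^\top x=0$. For that law, the product in \eqref{eqn:old} is therefore necessary up to a constant. Part (a) also shows that, against input-dependent disturbances, the gain bound stated in \cite[Section~VI]{rantzer25cones} needs a restriction on the weights or the dimension.

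Finally, Theorem~\ref{thm:main}(c) with $\eps$ arbitrarily small and Proposition~\ref{prp:lower}(c) with $n\to\infty$ determine the price of learning.

\begin{cor}
Fix $\alpha>1$ and $\beta\ge1$. Let $\gamma_*$ be the supremum of the optimal gain over all $n,A,S,R,\mathcal B$ that satisfy \eqref{eqn:Ric} at level $\gamma$ and have $\|A\|=\alpha$. Then, with or without randomization,
\[
\lim_{\gamma\to\infty}(\gamma_*^2-\gamma^2)=\alpha^2 .
\]
\end{cor}

\section{Conclusions and Future Work}

With a known state matrix, one input and a common quadratic storage function, only one scalar has to be learned. For fixed $\|A\|>1$ and $\beta$, early probing makes this learning free for large $\gamma$ in every fixed dimension. Over all dimensions, its worst-case price in squared gain tends to $\|A\|^2$. It remains to find the best constant in Corollary~\ref{cor:max}, the corresponding price for several inputs, and the price when the disturbance cannot observe a randomized input.

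\section{Appendix}

\begin{pf*}{Proof of Lemma~\ref{lem:T}.}
Put $F=\sqrt gA$, $c=\sqrt2\,\ell$ and $B_0=\sqrt gB/(\sqrt2\,b)$. A matrix and its transpose have the same norm. Hence, for $X,X'\succ0$,
\begin{align}
g|Ax+Bu|_{X'}^2\le|x|_X^2+2b^2u^2\ \text{ for all }x,u
\quad\Longleftrightarrow\quad FX^{-1}F^\top+B_0B_0^\top\preceq(X')^{-1}.
\label{eqn:dual}
\end{align}
Consider the following Riccati recursion of Kalman filter type, which does not involve $B$:
\[
T_0=I,\qquad W_j=(T_j+cc^\top)^{-1},\qquad T_{j+1}^{-1}=\vartheta\big[I+F(W_j-W_0)F^\top\big].
\]
We have $T_1=I/\vartheta\preceq T_0$. By induction, the $T_j$ are positive definite and decreasing. Let $T$ be their limit, so that $0\preceq T\preceq I$.

By Lemma~\ref{lem:scalar} and \eqref{eqn:dual}, $FW_0F^\top+B_0B_0^\top\preceq I$ for every $B\in\mathcal B$. Consequently $FW_jF^\top+B_0B_0^\top\preceq(\vartheta T_{j+1})^{-1}$. Apply \eqref{eqn:dual} again and let $j\to\infty$ to get
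\[
\vartheta g|Ax+Bu|_T^2\le|x|_T^2+2(\ell^\top x)^2+2b^2u^2 .
\]
This implies the second inequality in \eqref{eqn:adm}.

For the first one, let $\tilde F=FW_0^{1/2}$ and $Q=W_0^{-1/2}W_jW_0^{-1/2}-I\succeq0$. Since $\|\tilde F\|\le1$,
\[
\det(I+\tilde FQ\tilde F^\top)=\det(I+Q^{1/2}\tilde F^\top\tilde FQ^{1/2})\le\det(I+Q)=\frac{\det W_j}{\det W_0}.
\]
Therefore
\[
\frac1{\det T_j}\le\frac1{\det T_{j+1}}\le\vartheta^n\frac{\det W_j}{\det W_0}=\frac{\vartheta^n(1+2\lambda)}{(1+c^\top T_j^{-1}c)\det T_j}.
\]
It follows that $\ell^\top T_j^{-1}\ell\le(\vartheta^n(1+2\lambda)-1)/2\le\vartheta^n(1+\lambda)-1=\Lambda$. Hence $\ell\ell^\top\preceq\Lambda T_j$ for all $j$, and the same holds for $T$.
\end{pf*}

The last lemma covers small $\lambda$ in Corollary~\ref{cor:max}. It combines the averaging over pairs of models from \cite{rantzer21} with the input amplitude used in \cite{rantzer26}. Since $\lambda\le g\|A\|^2$, its threshold is at most $2.4$ times that of \eqref{eqn:old} when $\|A\|\ge1$.

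\begin{lem}\label{lem:passive}
Let $\mathcal B=\mathcal B_\beta$ be non-empty, $\lambda>0$, $S\succ0$ and $p=\max\{2,\,1+2\lambda+2\sqrt{g\lambda}\,\|A\|\}$. If $\gamma^2\ge(2p+2)\|S^{-1}\|$, then a deterministic law $\mu(x,Z)$ has gain $\gamma$.
\end{lem}

\begin{pf}
Put $r=R+g\beta$, $m=x^\top Mx$ and $c_B=gB^\top Ax$. The form that defines $\mathcal B_\beta$ is $m+2c_Bu+ru^2$. It is at least $q_B$. By Lemma~\ref{lem:scalar} with $R$ increased, it is at most $(\ell^\top x+bu)^2$. For $m>0$, evaluation at $u=-\ell^\top x/b$ shows that $c_B^2\ge rm$ and $\sgn c_B=\sgn(b\,\ell^\top x)$.

Let $\hat B$ minimize $z_B(Z)$ over the compact set $\mathcal B_\beta$, and use
\[
u=-\sgn(f^\top\hat B\;\ell^\top x)\sqrt{(m)_+/r}.
\]
Call a step \emph{correct} for $B$ if $f^\top B$ and $f^\top\hat B$ have the same sign. A correct step has $q_B\le0$. Every step has
\[
q_B\le2(m)_++2|c_B|\sqrt{(m)_+/r}\le(p-1)|x|^2 .
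\]
Let $s=1/\|S^{-1}\|$ and $J=|x|_S^2+Ru^2\ge s|x|^2$. In a correct step, $g|Ax+Bu|^2\le|x|^2-J$, so maximization over $v$ gives
\begin{align}
J+p|v|^2-\frac{\gamma^2}2|v-Ax-Bu|^2\le J+\frac{p(\gamma^2-1)}{\gamma^2-2p}\big(|x|^2-J\big)\le p|x|^2 .
\label{eqn:pair}
\end{align}
For the last inequality, the worst case is $J=s|x|^2$. It then reads $\gamma^2s(p-1)\ge p(2p-1-s)$, which holds because $\gamma^2s\ge2p+2$ and $p\ge2$.

If all steps up to $N$ are correct for the true $B$, the claim follows from \eqref{eqn:squares}. Otherwise, let $k$ be the last incorrect step and let $B'$ be the estimate used there. Each earlier step is correct for $B$ or for $B'$. Summation of \eqref{eqn:pair} gives
\[
\sum_{t<k}J_t+p|x_k|^2\le\tfrac12\big(z_B(Z_k)+z_{B'}(Z_k)\big)\le z_B(Z_k).
\]
Now add \eqref{eqn:squares} for $t=k,\dots,N$, using $q_B\le(p-1)|x_k|^2$ at time $k$ and $q_B\le0$ afterwards. This yields $\sum_{t\le N}J_t\le\gamma^2\sum_{t\le N}|w_t|^2$.
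\end{pf}

\end{document}
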